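# The Price of Diffusion Streaming: Optimal Anytime Sampling with Multi-core ODE Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-core diffusion sampler can stream: it shows a rough sample early, improves it several times, and ends with the exact output of the sequential solver. This paper asks which streams $K$ cores can deliver, allowing any adaptive randomized sampler with black-box access to the drift. We measure an output by its order of accuracy $m$ and by its *lead*, the fraction of the sequential running time that it saves. For streams of at most $K$ outputs, the number that CHORDS emits, we determine the feasible region exactly in the limit of many steps. The description fails for $K+1$ outputs. For a stream that refines without end, the best power law for the lead is $m^{-\alpha_K}$, where $\alpha_K=K^{K/(K-1)}/(K-1)$. A single output, by contrast, can have lead $\Theta(1/m)$. Finally, the best stream is slower than a sampler tuned to the user's target order by a factor that is below $1.3$ for every $K$ and tends to $1.2758\ldots$ as $K$ grows.

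## 1. Introduction

Diffusion sampling makes a long chain of network calls, and parallel samplers shorten the wait by evaluating several steps at once [2, 3, 4]. CHORDS, due to Han et al. [1], adds a feature that its authors call diffusion streaming. Its $K$ cores start at staggered diffusion times, and each returns a sample when it reaches the end. The user may stop at any of these samples, and the last one coincides with the sequential solution.

The design theory in [1] optimizes a surrogate for the first output. The outputs of a stream, however, compete for the same cores. An evaluation that makes one output arrive early may have to be repeated before a later output can use it. We therefore ask:

> Which sequences of output times and accuracies can $K$ cores deliver in one run, and what is lost by not knowing which output the user will accept?

Two resources decide the answer. The first is work: each further order of accuracy costs the spare cores an amount of time equal to its lead. The second is occupancy: an accurate partial solution that runs ahead of the exact solver needs a core to keep it moving. With at most $K$ outputs, only work matters. For an endless stream, occupancy dominates, and the problem becomes multiprocessor contract scheduling [13] on a logarithmic clock.

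Our contributions are as follows.

- We characterize the feasible streams of at most $K$ outputs by one inequality per early output, give a matching scheduler, and show that the threshold $K$ is sharp (Theorem 2.5).
- We determine the optimal exponent of an endless stream for every $K\ge2$ (Theorem 2.6). The lower bound extracts a contract schedule from an arbitrary sampler, including one that reuses all of its earlier work.
- We bracket the latency price of streaming for every $K$ and compute its limit (Theorem 2.8).

## 2. A Theory of Multi-core Streaming

Fix $K\ge2$ cores and write $k=K-1$. The sequential solver takes $N$ Euler steps of size $h=1/N$ in a Euclidean space of any dimension:

$$x_i=x_{i-1}+h\big(g_i(x_{i-1})+\varepsilon u_i(x_{i-1})\big),\qquad i=1,\dots,N. \tag{1}$$

The *reference drift* $g_i$ is known, $L$-Lipschitz and free to evaluate. It may be zero, the linear part of the probability-flow ODE, or a cheap draft model. The *residual* $u_i$ costs one network call. We call $u$ admissible if every $u_i$ is $1$-Lipschitz and $\|u_i(x_{i-1})\|\le1$ along (1).

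### 2.1. Samplers and Streams

**Definition 2.1 (Sampler and order).** A $K$-core sampler knows $x_0$, $g$ and $\varepsilon$, and runs for $N$ rounds. In each round it evaluates up to $K$ values $u_i(y)$, choosing the pairs $(i,y)$ from earlier answers and a random seed. After round $r$ it outputs $\hat x^r$. It has *order $m$ at round $r$* if, for all $x_0$ and $g$,

$$\sup_{u\text{ admissible}}\mathbb E\,\|\hat x^r-x_N\|=O(\varepsilon^{m+1})\qquad(\varepsilon\to0).$$

It is *safe* if $\hat x^N=x_N$ almost surely.

Order $0$ is free, and one parareal iteration gains one order. When $g=0$, rescaling time turns $\varepsilon$ into the length of the horizon. The definition is then the classical order of a solver, measured against the $N$-step solution.

**Definition 2.2 (Stream).** A stream is a set of pairs $(m,\ell)$, each with an integer order $m\ge1$ and a lead $\ell\in(0,1)$. It is *feasible* if the following holds for every finite subset, every $\xi>0$ and all large $N$: one safe $K$-core sampler attains order $m$ by round $(1-\ell+\xi)N$ for every pair in the subset.

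Lead $\ell$ means speedup $1/(1-\ell)$. In CHORDS, the lead of an output is the initialization time of the core that produces it. The exact output is not listed among the pairs, so a stream of $J$ pairs has $J+1$ outputs.

### 2.2. From Samplers to Schedules

A *schedule* is a sequence of sets $S_1,\dots,S_N\subseteq\{1,\dots,N\}$ with $|S_r|\le K$. Every schedule defines a sampler.

**Framework 2.3 (Scheduled rectification).**

1. Initialization: keep a table $v_1,\dots,v_N$, initially zero.
2. Propagation: the table defines latents $y_0=x_0$ and $y_i=y_{i-1}+h\big(g_i(y_{i-1})+\varepsilon v_i\big)$.
3. Rectification: in round $r$, set $v_i\leftarrow u_i(y_{i-1})$ simultaneously for all $i\in S_r$.
4. Output: recompute the latents and return $y_N$.

The accuracy of the table is tracked by *levels*. Set $\lambda_0(i)=0$ and

$$\lambda_r(i)=\begin{cases}1+\min_{i'<i}\lambda_{r-1}(i'),& i\in S_r,\\ \lambda_{r-1}(i),& i\notin S_r,\end{cases} \tag{2}$$

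where $\min\emptyset=\infty$. Put $\mu_r=\min_i\lambda_r(i)$, and let $T_m$ be the first round with $\mu_r\ge m$. A schedule is *safe* if $\mu_N=\infty$.

**Proposition 2.4 (Reduction).**

(a) If $e^L\varepsilon<1$, Framework 2.3 has error at most $(e^L\varepsilon)^{\mu_r+1}$ after round $r$. For every $\varepsilon$, it is exact once $\mu_r=\infty$.

(b) Suppose a sampler has order $m_a$ at round $r_a$ for finitely many $a$. Then on some run, the sets of steps that it queries form a schedule with $T_{m_a}\le r_a$ for all $a$. If the sampler is safe, this schedule can be taken to be safe.

Part (b) uses only $g=0$ and linear residuals in dimension $KN+1$. Hence neither spatial smoothness nor extrapolation from past queries evades our lower bounds in high dimension.

### 2.3. Optimal Streams

We begin with short streams.

**Theorem 2.5 (Capacity region).** Let $0=m_0<m_1<\dots<m_J$ and $1>\ell_1>\dots>\ell_J>0$.

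(i) If the stream $\{(m_a,\ell_a):1\le a\le J\}$ is feasible, then

$$\sum_{b\le a}(m_b-m_{b-1})\,\ell_b\;\le\;(K-1)(1-\ell_a)\qquad\text{for }a=1,\dots,J. \tag{3}$$

(ii) If $J\le K-1$, these inequalities are also sufficient.

(iii) For $J=K$ they are not sufficient. For all large integers $q$, the stream $\{(q^{7a},q^{-7a-1}):1\le a\le K\}$ is infeasible, although every left side of (3) is at most $K/q$.

The right side of (3) is the time that the spare cores have had before output $a$. The left side charges each order its lead. Parts (ii) and (iii) single out the number of outputs in CHORDS, one per core, as the largest number for which this accounting is complete.

The case $J=1$ serves as a yardstick. A sampler aiming only at order $m$ can deliver it at time

$$\tau_m^*=\frac{m}{m+K-1},$$

with lead $\Theta(1/m)$. For an endless stream, (3) would permit leads of order $1/(m\log^2m)$. The true rate is polynomially smaller.

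**Theorem 2.6 (Endless streams).** Let

$$\alpha_K=\frac{K^{K/(K-1)}}{K-1}.$$

The stream $\{(m,(2m)^{-\alpha_K}):m\ge1\}$ is feasible. For $0<\alpha<\alpha_K$ and $0<c<1$, the stream $\{(m,cm^{-\alpha}):m\ge1\}$ is infeasible.

With two cores, for example, the optimal law is $m^{-4}$. Both infeasibility statements follow from the next lemma, in which time is measured by $\log_q\big(N/(N-r)\big)$.

**Lemma 2.7 (Every schedule contains a contract schedule).** Fix integers $Z\ge3$ and $H\ge1$, and let $q$ be a sufficiently large integer. For every safe schedule with $2q^H\mid N$, there is a finite family $\mathcal I$ of intervals $[e,e')\subset[0,\infty)$ with integer endpoints such that:

- no point lies in more than $K-1$ members of $\mathcal I$;
- if integers $3\le z\le Z$ and $0\le n\le H$ satisfy $N-T_{q^z}\ge Nq^{-n}$, then some member has length at least $z-2$ and ends by $n$.

Informally, reaching order $q^z$ early ties up a whole core for about $z$ units of logarithmic time.

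Theorem 2.6 concerns the time saved at high orders. We next consider the time spent. Let $\rho_K$ be the infimum of all $\rho$ for which $\{(m,1-\rho\tau_m^*):\rho\tau_m^*<1\}$ is feasible. The remaining orders are served by the exact output. Thus $\rho_K$ is the worst-case slowdown caused by not knowing the user's target order.

**Theorem 2.8 (Latency price).** For every $K\ge2$,

$$\max_{m}\frac{m}{k\tau_m^*+\sum_{j\le m}\tau_j^*}\;\le\;\rho_K\;\le\;\max_m\frac{1-(1-1/K)^m}{\tau_m^*}\;<\;1.3. \tag{4}$$

Moreover,

$$\lim_{K\to\infty}\rho_K=\rho_\infty:=\left(1-\max_{x>0}\Big[\frac{\ln(1+x)}{x}-\frac1{1+x}\Big]\right)^{-1}=1.2758\ldots$$

All proofs appear in Appendix A.

## 3. Instantiation with Discrete Schedules

In both schedules below, core $0$ evaluates step $r$ in round $r$, which makes the schedule safe. A core *runs at offset $d$* if it evaluates step $r+d$ in round $r$.

**Lending cores.** Let $J\le k$. Take orders $m_1<\dots<m_J$, integer offsets $d_1>\dots>d_J>d_{J+1}=0$ and deadlines $R_a=N-d_a$. As in CHORDS, core $a$ is responsible for offset $d_a$. The difference is that it is lent out whenever its own work is not yet needed.

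For $1\le j\le m_a$, define a *job* $(a,j)$ of size $d_a-d_{a+1}$. Its purpose is to raise the steps between offsets $d_{a+1}$ and $d_a$ to level $j$. The jobs are planned backward in time, so a job is opened in its last round $e(a,j)$ and closed in its first round $s(a,j)$.

> **Algorithm 1: Streaming with lent cores**
>
> For $r=R_J,R_J-1,\dots$, until every job is closed:
>
> 1. For $a=1,\dots,J$ in turn, open $(a,m_a)$ if $r=R_a$. Open an unopened job $(a,j)$ with $j<m_a$ if $(a,j+1)$ is closed and $(a-1,j)$ either does not exist or has been opened. Record $e(a,j)=r$ for each job opened.
> 2. Give each open job $(a,j)$ one evaluation from core $a$. Each remaining spare core gives one evaluation to any open job that still needs one.
> 3. Close each job whose evaluations equal its size, and record $s(a,j)=r$.
>
> Job $(a,j)$ covers the steps in $\big(e(a,j)+d_{a+1},\;e(a,j)+d_a\big]$. During the job, core $a$ runs at offset $d_a$. The lent cores take the other covered steps in any order.

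**Proposition 3.1.** Let $Q=\sum_am_a$. Suppose that $\sum_{b\le a}(m_b-m_{b-1})d_b\le k(R_a-Q)$ for every $a$. Then Algorithm 1 yields a safe schedule with $T_{m_a}\le R_a$ for every $a$.

The rounding loss of $Q$ rounds does not depend on $N$.

**Recycling cores.** For an endless stream, a core that reaches the end restarts just ahead of core $0$. Put

$$\beta=K^{1/k},\qquad \ell_a=2^{-\beta^a},\qquad d_a=\lfloor\ell_aN\rfloor\quad(a\ge1),$$

and set $d_a=N$ for $a\le0$. For each $a\ge1$ with $d_a\ge1$, one spare core runs at offset $d_a$ during rounds $(N-d_{a-k},\,N-d_a]$. The tasks $a,a+k,a+2k,\dots$ do not overlap and share a core.

**Proposition 3.2.** If $d_a\ge1$, this schedule has $\mu_{N-d_a}\ge\lfloor\ell_a^{-k/K}\rfloor-1$.

## 4. Numerical Illustrations

The figures in this section are computed from the formulas above. We ran no experiments on trained models.

**Dependence on the number of cores.** The table lists the exponent of Theorem 2.6 and the bounds of Theorem 2.8.

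| $K$ | 2 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|
| Exponent $\alpha_K$ | 4 | 2.117 | 1.538 | 1 |
| Lower bound on $\rho_K$ | 1.140 | 1.209 | 1.243 | 1.2758… |
| Upper bound on $\rho_K$ | 1.172 | 1.238 | 1.269 | 1.2758… |

**Comparison with fixed offsets.** Run eight cores at offsets $0,N/14,\dots,7N/14$, as in equally spaced CHORDS with its initialization ignored. By induction from (2), after $nN/14$ rounds the first $n$ blocks of length $N/14$ are exact and the next seven have level exactly $n$. By Proposition 2.4(b), no rectification rule gets a higher order from these query times. The last row below satisfies (3), so Algorithm 1 attains it as $N\to\infty$.

| Output time | 7/14 | 8/14 | 9/14 | 10/14 | 11/14 | 12/14 | 13/14 |
|---|---|---|---|---|---|---|---|
| Order with fixed offsets | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
| Order with lent cores | 7 | 8 | 9 | 11 | 14 | 17 | 25 |

## 5. Related Works and Discussions

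**Parallel diffusion sampling.** The streaming paradigm, the staggered cores and the exact safeguard core come from CHORDS [1]. Other parallel samplers use Picard iteration [2], parareal [3] or Anderson acceleration [4]. Framework 2.3 is an asynchronous Picard iteration in the sense of [8], and Proposition 2.4(a) is the usual contraction estimate. Convergence and task scheduling for parareal are studied in [5, 6, 7]. Those analyses concern particular algorithms. We know of no earlier characterization of the outputs that one parallel solve can deliver jointly.

**Lower bounds.** Xun and Price [9] bound the number of score queries, and Kou and Wang [10] bound the number of rounds when polynomially many queries are allowed per round. Both concern the distribution of one output under approximate scores, so their results are incomparable with ours. The conditioning argument in Proposition 2.4(b) is standard in matrix-vector query lower bounds; see, for example, [11].

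**Anytime algorithms.** Russell and Zilberstein [12] make an algorithm interruptible by rerunning it with growing time budgets, called contracts. Bernstein et al. [13] proved that the optimal acceleration ratio on $k$ processors is $(k+1)^{(k+1)/k}/k$; see also [14]. This number is our $\alpha_K$. The geometric timetable in Section 3 is theirs, and the last step of Appendix A.6 reproves their bound in the finite form that we need. Their model assumes separate runs. The new ingredient here is Lemma 2.7, which shows that an unrestricted sampler behaves like separate runs on a logarithmic clock. This is why the ratio appears as an exponent. The timing argument in Appendix A.3 is a busy-period argument of the kind used in deadline scheduling [15].

**Limitations.** Order is a worst-case notion for small $\varepsilon$ and ignores constant factors. Our lower bounds take $\varepsilon\to0$ before $N\to\infty$, and they need high dimension. We count network calls only. At $N=50$ the rounding term in Proposition 3.1 is significant. The exact value of $\rho_K$ for finite $K$ remains open, as does the full feasible region for $J\ge K$.

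## 6. Conclusion

A work budget describes exactly what $K$ cores can stream in at most $K$ outputs. Longer streams are also limited by the need to keep partial solutions moving, which sets the exponent $K^{K/(K-1)}/(K-1)$. Streaming therefore loses a power of $m$ in the time saved at high order $m$, while costing less than 30% in the time spent at every order.

## A. Proofs

### A.1. Proof of Proposition 2.4

**Part (a).** Put $\eta=e^L\varepsilon$ and $\eta^\infty=0$. Subtracting the recursions for $y$ and $x$ and applying the discrete Gronwall inequality gives

$$\|y_i-x_i\|\le\eta\max_{i'\le i}\|v_{i'}-u_{i'}(x_{i'-1})\|.$$

Initially $\|v_i-u_i(x_{i-1})\|\le1$. Since $u_i$ is $1$-Lipschitz, induction on $r$ gives $\|v_i-u_i(x_{i-1})\|\le\eta^{\lambda_r(i)}$ after round $r$. The error bound follows by taking $i=N$. For any $\varepsilon$, the same induction shows that entries of infinite level are exact. ∎

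**Part (b).** Work in $\mathbb R^{KN+1}$ with $g=0$, $\|x_0\|=1$ and $\varepsilon\le1$. Let $u_i(x)=\kappa A_ix$, where the $A_i$ are independent standard Gaussian matrices. Choose $\kappa\in(0,1]$ so that

$$\mathcal G=\{\kappa\|A_i\|\le1/2\text{ for all }i\}$$

has probability at least $3/4$. On $\mathcal G$, every product of distinct factors $B_i=I+h\varepsilon\kappa A_i$ has singular values in $[1/2,2]$. Hence $u$ is admissible and $\|x_i\|\ge1/2$.

Let $V_i^r$ be the span of the points at which $u_i$ is queried in rounds $1,\dots,r$. It is a proper subspace. Define

$$\Delta_i^r=\operatorname{dist}(x_{i-1},V_i^r),\qquad\gamma=\frac1{16N^3},\qquad\theta=\gamma h\varepsilon\kappa.$$

We claim that each of the following events meets $\mathcal G$ with probability at most $2\gamma$:

$$\{\Delta_i^r<\theta\Delta_{i'}^{r-1}\}\quad(i'<i),\qquad\qquad\{\|\hat x^r-x_N\|<\theta\Delta_{i'}^r\}. \tag{5}$$

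For the first event, condition on the seed, on all matrices other than $A_{i'}$, and on the answers through round $r-1$. We may assume that these other matrices satisfy the bounds in $\mathcal G$. The conditioning determines $x_{i'-1}$, $V_{i'}^{r-1}$ and $V_i^r$.

The restriction of $A_{i'}$ to $(V_{i'}^{r-1})^\perp$ is still standard Gaussian. To see this, orthogonalize the queries, reveal their answers one at a time, and use rotation invariance. Therefore

$$x_{i-1}=\text{constant}+h\varepsilon\kappa\,\Delta_{i'}^{r-1}\,B_{i-1}\cdots B_{i'+1}\,\zeta,\qquad\zeta\sim\mathcal N(0,I).$$

The event is empty if $\Delta_{i'}^{r-1}=0$. Otherwise, project onto a unit vector orthogonal to $V_i^r$. The projection is Gaussian with standard deviation at least $h\varepsilon\kappa\Delta_{i'}^{r-1}/2$. It lies in a given interval of length $2\theta\Delta_{i'}^{r-1}$ with probability at most $4\gamma/\sqrt{2\pi}\le2\gamma$.

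For the second event, condition on the answers through round $r$, which determine $\hat x^r$. Apply the same argument to $x_N$ with any fixed unit vector.

There are at most $N^3$ events in (5). So with probability at least $5/8$, the event $\mathcal G$ holds and none of them occurs. On such a run, define levels from the steps that the sampler actually queries. Starting from $\Delta_i^0\ge1/2$, induction using (2) gives $\Delta_i^r\ge\frac12\theta^{\lambda_r(i)}$. Consequently

$$\|\hat x^r-x_N\|\ge\tfrac12\theta^{\mu_r+1}\qquad\text{for every }r.$$

If $\mu_{r_a}<m_a$, the error at round $r_a$ is thus at least a fixed positive multiple of $\varepsilon^{m_a}$. By Markov's inequality and the order assumption, this has probability $O(\varepsilon)$ on $\mathcal G$. For small $\varepsilon$, all the inequalities $\mu_{r_a}\ge m_a$ therefore hold together with positive probability. If the sampler is safe, the last display also forces $\mu_N=\infty$. ∎

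### A.2. Proof of Theorem 2.5(i)

Induction on $r$ shows that levels never decrease and that

$$\lambda_r(i)\le1+\min_{i'<i}\lambda_{r-1}(i')\qquad\text{for all }i. \tag{6}$$

Define the *front* $p_j(r)$ as the largest $p\le N$ such that steps $1,\dots,p$ have level at least $j$ after round $r$. Thus $p_0=N$, and $T_j$ is the first round with $p_j=N$. We use three facts throughout.

- Evaluating a step $i\le p_{j-1}(r-1)+1$ in round $r$ gives it level at least $j$.
- Front $j$ can move in round $r$ only if $p_j(r-1)+1\in S_r$.
- By (6), $p_\infty$ grows by at most one per round. So a schedule is safe exactly when $r\in S_r$ for every $r$, and then $p_j(r)\ge r$ for all $j$.

Count each pair $(i,j)$ with $1\le j\le m$ in the round in which step $i$ first has level at least $j$. All $mN$ pairs are counted by round $T_m$.

In round $r$, at most $K$ new pairs have $j=\lambda_{r-1}(i)+1$. Every other new pair satisfies

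$$\lambda_{r-1}(i)<j-1\le\min_{i'<i}\lambda_{r-1}(i').$$

This forces $j\ge2$, $i=p_{j-1}(r-1)+1$ and $r\le T_{j-1}$. For each $j$ there are thus at most $T_{j-1}$ such pairs over the whole run. Hence $mN\le KT_m+\sum_{j<m}T_j$, or equivalently

$$\sum_{j\le m}(N-T_j)\le kT_m. \tag{7}$$

For a feasible stream, Proposition 2.4(b) gives a schedule with $T_j\le(1-\ell_b+\xi)N$ whenever $j\le m_b$. Apply (7) with $m=m_a$, divide by $N$, and let $\xi\to0$. ∎

### A.3. Proof of Proposition 3.1 and Theorem 2.5(ii)

The opening rule gives

$$e(a,m_a)=R_a,\qquad e(a,j)=\min\{s(a,j+1)-1,\;e(a-1,j)\}\quad(j<m_a), \tag{8}$$

where the second term is omitted if that job does not exist. At most one job is open for each $a$, so step 2 is possible with $k\ge J$ spare cores. A job lasts for at most as many rounds as its size, so the steps evaluated by core $a$ are among those that the job covers.

**The plan fits in positive rounds.** For now, allow the backward loop to reach rounds $r\le0$. Call a round *empty* if no job is open in it. Suppose $r$ is empty, and let $c$ be the number of deadlines $R_a<r$. We claim that every job with $j>m_c$ was closed in a round later than $r$.

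If not, take a counterexample $(a,j)$ with $j$ maximal and then $a$ minimal. We have $a>c$, so $R_a\ge r$. If $j=m_a$, the job was opened at $R_a$. If $j<m_a$, then $(a,j+1)$ is closed, and so is $(a-1,j)$ if it exists. In both cases $(a,j)$ is open in round $r$, a contradiction.

In particular, no round $r\le R_1$ is empty while a job remains, so the loop terminates.

Let $r_0$ be the earliest nonempty round, and apply the claim to the first empty round after $r_0$. For the resulting $c\ge1$, rounds $r_0,\dots,R_c$ are all nonempty and serve only jobs with $j\le m_c$. The sizes of these jobs telescope to

$$\sum_{b\le c}(m_b-m_{b-1})d_b\le k(R_c-Q).$$

A nonempty round either uses all $k$ spare cores or closes a job, and there are $Q$ jobs. Therefore $R_c-r_0+1\le(R_c-Q)+Q$, which gives $r_0\ge1$.

**The plan attains the orders.** We prove by induction on $j$ that every job $(a,j)$ satisfies

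$$p_j(r)\ge\min\{N,r+d_a\}\qquad\text{for }e(a,j)\le r\le N. \tag{9}$$

First, every step covered by $(a,j)$ has level at least $j$ when the job ends. Indeed, the lent cores take steps below $s(a,j)+d_a$, so in round $r$ the job evaluates only steps $i\le r+d_a$. For $j=1$ any evaluation suffices. For $j\ge2$, (8) gives $r-1\ge e(a,j-1)$, and the induction hypothesis gives $p_{j-1}(r-1)\ge i-1$.

Second, let $E_a=e(a-1,j)$ if that job exists, and $E_a=R_a$ otherwise. Core $a$ runs at offset $d_a$ throughout $(e(a,j),E_a]$. If it did not, some round $r$ in this interval would satisfy $e(a,j')<r<s(a,j'+1)$ with $j\le j'<m_a$. By (8), job $(a-1,j')$ would then exist and $e(a,j')=e(a-1,j')$. This gives $E_a\le e(a-1,j')<r$, a contradiction.

Now descend through $a=J,J-1,\dots$, for as long as $(a,j)$ exists. At round $e=e(a,j)$ we have $p_j(e)\ge e+d_{a+1}$. This follows from safety if $a=J$, and from the preceding stage otherwise. The first observation improves it to $p_j(e)\ge e+d_a$. The second preserves $p_j(r)\ge r+d_a$ through round $E_a$, since each new step is evaluated with all earlier steps at level at least $j$.

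The offset increases from stage to stage, and the last stage ends with $p_j=N$. This proves (9). Taking $j=m_a$ and $r=R_a$ proves Proposition 3.1.

For Theorem 2.5(ii), take $d_a=\lfloor\ell_aN\rfloor-Q$ with $N$ large. Then (3) implies the hypothesis of Proposition 3.1, and Proposition 2.4(a) completes the proof. ∎

### A.4. Proof of Proposition 3.2 and Feasibility in Theorem 2.6

Suppose that in a safe schedule some core runs at offset $d\ge1$ during rounds $(r_0,N-d]$. We claim that

$$p_j(r)\ge r+d\qquad\text{for }r_0+jd\le r\le N-d.$$

This is trivial for $j=0$. For $j\ge1$, the steps up to $r$ are exact. A step $i\in(r,r+d]$ was evaluated in round $r'=i-d$, where $r'-1\ge r_0+(j-1)d$. By induction $p_{j-1}(r'-1)\ge i-1$, so step $i$ has level at least $j$. This proves the claim.

Taking $d=d_a$ and $r_0=N-d_{a-k}$ gives $\mu_{N-d_a}\ge\lfloor d_{a-k}/d_a\rfloor-1$. Since $\beta^k=K$, we have

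$$d_{a-k}\ge\lfloor\ell_a^{1/K}N\rfloor\ge\lfloor\ell_a^{-k/K}\rfloor\,d_a.$$

This proves Proposition 3.2.

Given $m\ge1$, let $a$ be the least index with $\lfloor\ell_a^{-k/K}\rfloor-1\ge m$. If $a>1$, then $\ell_{a-1}^{-k/K}<m+1\le2m$, and so

$$\ell_a=\ell_{a-1}^\beta\ge(2m)^{-\beta K/k}=(2m)^{-\alpha_K}.$$

If $a=1$, then $\ell_1=2^{-\beta}\ge(2m)^{-\alpha_K}$ because $\beta\le\alpha_K$. Proposition 2.4(a) now gives feasibility. ∎

### A.5. Proof of Lemma 2.7

Define the *offset* of front $j\ge1$ by

$$d_j(r)=\begin{cases}p_j(r)-r,&r\le T_j,\\N-T_j,&r\ge T_j.\end{cases}$$

It starts at zero and is nonnegative. It drops by one when the unfinished front does not move, which we call a *stall*, and it never drops otherwise. Let $G_j(r)$ be the sum of its increases in the rounds after $r$.

**Step 1: Little growth is possible near the end.** We claim that

$$\sum_{j\ge1}G_j(r)\le(K+1)(N-r). \tag{10}$$

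An increase of $d_j$ in round $r'>r$ equals the number of steps $i$ with $p_j(r'-1)+1<i\le p_j(r')$. Each such step has $i>r$ and, by (6), $\lambda_{r'}(i)=j$. A pair $(i,j)$ is counted at most once, because fronts never retreat. After round $r$, the number of distinct levels that step $i$ takes exceeds its number of evaluations by at most one. Summing over the $N-r$ steps $i>r$ proves (10).

For *epochs* $n=0,\dots,H$, put $w_n=Nq^{-n}$ and $s_n=N-w_n$. Let $C=2(H+1)(K+1)$, and assume

$$q>\max\{2Z(1+C),\;2^{H+2}C\}.$$

By (10), $\sum_j\sum_nG_j(s_n)/w_n\le C/2$. For each $3\le z\le Z$, the range $(q^{z-1},q^z]$ contains at least $q^z/2$ integers. So it contains a level $j_z$ with $G_{j_z}(s_n)\le Cw_nq^{-z}$ for all $n\le H$. Writing $D_z=d_{j_z}$, we obtain

$$D_z(r')\le D_z(r)+Cw_nq^{-z}\qquad\text{whenever }s_n\le r\le r'. \tag{11}$$

**Step 2: Each epoch has at most $k$ groups.** Call $z$ *pending in epoch $n$* if $D_z(s_{n'})\le w_{n'}/q$ for all $n'\le n$. Every $z$ is pending in epoch $0$.

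Let $z$ be pending in epoch $n$. From round $s_n$ on, its offset stays at most $(1+C)w_n/q<w_n/2$. Its front therefore does not finish by round $s_n+w_n/2$. Since the offset is nonnegative, the front also stalls at most $(1+C)w_n/q$ times after round $s_n$.

The pending fronts together thus stall fewer than $w_n/2$ times after round $s_n$. Choose $r_n\in[s_n,s_n+w_n/2)$ such that all of them move in round $r_n+1$. Note that $r_n<s_{n+1}$ when $n<H$.

The set $S_{r_n+1}$ contains $r_n+1+D_z(r_n)$ for every pending $z$. By safety it also contains $r_n+1$. Hence the offsets $D_z(r_n)$ of the pending $z$ take at most $k$ distinct positive values.

A *group* of epoch $n$ is the set of all pending $z$ that share one such value. For a group $X$, call that value its *width* $W(X)$, and call $z(X)=\max X$ its *height*.

**Step 3: Groups form a forest.** Call a group $X$ of epoch $n$ a *root* if

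$$W(X)\le2Cw_nq^{1-z(X)}. \tag{12}$$

By (11), every group of epoch $0$ is a root. If $X$ is not a root, then (11) for epoch $n-1$ gives

$$D_{z(X)}(r_{n-1})\ge W(X)-Cw_nq^{1-z(X)}\ge W(X)/2.$$

So $z(X)$ belongs to a group of epoch $n-1$, which we call the *parent* of $X$. The parent has at least the height of $X$ and at least half its width. Following parents assigns a unique root to every group.

**Step 4: An early output needs a long-lived root.** Suppose $N-T_{q^z}\ge w_n$. Since $j_z\le q^z$, we have $D_z(N)\ge w_n$. By (11), $D_z(s_n)\ge w_n(1-C/q)>w_n/q$, so $z$ is not pending in epoch $n$.

Let $n'<n$ be the last epoch in which $z$ is pending. Then $D_z(s_{n'+1})>w_{n'}q^{-2}$. Using (11) and $z\ge3$,

$$D_z(r_{n'})\ge w_{n'}q^{-2}-Cw_{n'}q^{-3}\ge\tfrac12w_{n'}q^{-2}.$$

Thus $z$ lies in a group of epoch $n'$. Let $X$ be its root, in epoch $e\le n'$. Step 3 and (12) give $z(X)\ge z$ and

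$$2^{-H-1}w_{n'}q^{-2}\le W(X)\le2Cw_eq^{1-z(X)}.$$

Rearranging, $q^{\,z(X)-3-(n'-e)}\le2^{H+2}C<q$. The exponent is an integer, so $e+z(X)-3\le n'$.

For each root obtained in this way, put the interval $[e,\;e+z(X)-2)$ into $\mathcal I$, once. It has length at least $z-2$ and ends by $n'+1\le n$. Every integer in it is an epoch that contains a group with root $X$. Each epoch has at most $k$ groups, so no integer lies in more than $k$ intervals. The endpoints are integers, so the same holds for every real point. ∎

### A.6. Proof of Theorem 2.5(iii) and Infeasibility in Theorem 2.6

**Theorem 2.5(iii).** Take $Z=7K$ and $H=7K+2$, and suppose the stream is feasible. For small $\xi$ and a large multiple $N$ of $2q^H$, Proposition 2.4(b) gives a safe schedule with $N-T_{q^{7a}}\ge Nq^{-7a-2}$ for $a=1,\dots,K$.

For each $a$, Lemma 2.7 supplies an interval of length at least $7a-2$ that ends by $7a+2$. Its length lies in $[7a-2,7a+2]$, so these $K$ intervals are distinct. Each begins by time $4$ and has length at least $5$, so each contains the point $4$. This contradicts the overlap bound $K-1$. ∎

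**Theorem 2.6.** Suppose the stream with leads $cm^{-\alpha}$ is feasible. Fix $\alpha'$ with $\max\{1,\alpha\}<\alpha'<\alpha_K$. Fix an integer $b_0\ge1$ such that $\alpha(b+3)+2\le\alpha'b$ for all $b\ge b_0$.

Let $Z$ be arbitrary, let $H=\lceil\alpha Z\rceil+1$, and take $q\ge2/c$ large. With $\xi=cq^{-\alpha Z}/2$ and $N$ a large multiple of $2q^H$, Proposition 2.4(b) gives a safe schedule satisfying

$$N-T_{q^z}\ge\tfrac c2\,Nq^{-\alpha z}\ge Nq^{-\lceil\alpha z\rceil-1}\qquad(3\le z\le Z).$$

Apply Lemma 2.7 with $z=b+3$. For every integer $b\in[b_0,Z-3]$, some member of $\mathcal I$ has length greater than $b$ and ends by $\alpha'b$.

Choose intervals $I_1,I_2,\dots$ recursively, so that $I_i$ has length $b_i>b_{i-1}$ and ends by $\alpha'b_{i-1}$. Since $b_i\le\alpha'b_{i-1}$, taking $Z$ large makes this sequence as long as we wish.

Intervals with overlap at most $k$ can be split into $k$ classes of disjoint intervals, by greedy assignment in order of left endpoints. Split $I_1,\dots,I_n$ in this way, where $n\ge k+2$. A class whose largest index is $i$ has total length at most $\alpha'b_{i-1}$. Different classes have different largest indices. With $Y_n=b_1+\dots+b_n$, it follows that

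$$Y_n\le\alpha'(b_{n-1}+\dots+b_{n-k})=\alpha'(Y_{n-1}-Y_{n-k-1}).$$

Put $\sigma_n=Y_n/Y_{n-1}>1$ and $y=\max\{\sigma_{n-1},\dots,\sigma_{n-k}\}$. The function $(1-y^{-k})/y$ has maximum $1/\alpha_K$, attained at $y^k=K$. Hence

$$\sigma_n\le\alpha'(1-y^{-k})\le\min\Big\{\alpha',\;\frac{\alpha'}{\alpha_K}\,y\Big\}.$$

By induction on $t$, we get $\sigma_n\le\alpha'(\alpha'/\alpha_K)^t$ for all $n\ge(t+1)k+2$. For large $t$ this contradicts $\sigma_n>1$. ∎

### A.7. Proof of Theorem 2.8

**Finite $K$.** If $\rho$ is feasible, Proposition 2.4(b) gives safe schedules with $T_j\le(\rho\tau_j^*+\xi)N$ for all $j\le m$. This includes the orders with $\rho\tau_j^*\ge1$, because $T_j\le N$. Substituting in (7) and letting $\xi\to0$ gives $m\le\rho\big(k\tau_m^*+\sum_{j\le m}\tau_j^*\big)$. This is the lower bound in (4).

For the upper bound, repeat the following sweep. When $n$ rounds remain, spend $\lceil n/K\rceil$ of them. Core $0$ continues as usual, while the spare cores evaluate each of the other steps ahead of it once. A sweep raises $\mu$ by at least one. After $m$ sweeps, at least $(1-1/K)^mN-m$ rounds remain. This gives the upper bound in (4).

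With $x=m/k$, we have $(1-1/K)^m=(1+1/k)^{-m}\ge e^{-x}$. The upper bound is therefore at most

$$\max_{x>0}\frac{(1-e^{-x})(1+x)}{x}=1.2984\ldots<1.3.$$

**The limit.** Put $\phi(x)=x/(1+x)$, so that $\tau_m^*=\phi(m/k)$. Since $\int_0^x\phi=x-\ln(1+x)$,

$$\rho_\infty=\max_{x>0}\frac{x}{\phi(x)+\int_0^x\phi}>1. \tag{13}$$

The maximum is attained at $x\approx2.163$. Take $m=\lceil xk\rceil$ in the lower bound of (4) and pass to Riemann sums. This gives $\liminf_K\rho_K\ge\rho_\infty$.

For the converse, fix $\delta>0$. Set $m_1=1$ and $m_{a+1}=\max\{m_a+1,\lfloor(1+\delta)m_a\rfloor\}$. Give order $m_a$ the lead $\ell_a=1-\rho_\infty\phi(m_a/k)$, for as long as this is positive. The orders used are below $k/(\rho_\infty-1)$. So there are $O_\delta(\log K)$ pairs, which is at most $K-1$ for large $K$.

By the monotonicity of $\phi$ and (13),

$$\sum_{b\le a}(m_b-m_{b-1})\ell_b\le k\int_0^{m_a/k}\big(1-\rho_\infty\phi(x)\big)\,dx\le k\rho_\infty\phi(m_a/k)=k(1-\ell_a).$$

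The stream is therefore feasible by Theorem 2.5(ii).

For any $m$, the least $m_a\ge m$ satisfies $m_a\le(1+\delta)m$. Since $\phi$ is concave and $\phi(0)=0$, order $m$ is delivered by time

$$\min\{1,\;\rho_\infty\phi(m_a/k)\}\le(1+\delta)\rho_\infty\tau_m^*.$$

Thus $\limsup_K\rho_K\le(1+\delta)\rho_\infty$. Letting $\delta\to0$ completes the proof. ∎
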